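# CONVEX RESELECTION: NEARLY OPTIMAL DELETION STABILITY FOR EVERY LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model selection can turn stable learners into a procedure that reacts strongly to one deleted observation. We ask how much of this sensitivity accuracy requires. For squared loss and logistic loss with bounded predictions, we construct a black-box transformation of any learner, including any retrain-and-reselect pipeline. On every distribution, its expected risk is at most that of the original learner trained on a random $1-\varepsilon$ fraction of the $n$ observations. The expected absolute effect of one deletion on any smooth test criterion is $O(\log n/(\varepsilon n))$. Bagging has the same risk guarantee but, for fixed $\varepsilon$, attains only order $n^{-1/2}$. Applied to a menu of $K$ learners, the transformation competes with the best one up to $O(\log K/(\varepsilon n))$, and its stability does not depend on $K$. A leave-one-out form of the stability bound holds on every dataset. The rate is optimal up to the logarithm, and curvature of the loss cannot be dropped. No rate-optimal rule that only combines the refitted candidates can attain it. The construction uses exponentially many subsample fits, so the results describe what is statistically possible.

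## 1 INTRODUCTION

One observation changes the predictions of a regular strongly convex learner by order $1/n$ (Bousquet & Elisseeff, 2002). Influence functions estimate effects on this scale (Koh & Liang, 2017). Selection among such learners does not preserve it. Anonymous (2027) gives a ridge example in which one deletion changes the validation winner and moves the output by a constant, and develops certificates for such changes. Nikolaou (2026) reports that tuning usually makes practical learners less stable.

Bagging is the standard remedy that needs no assumption on the learner (Breiman, 1996). Averaging over subsamples that omit an $\varepsilon$ fraction of the data gives deletion effects of order $(\varepsilon n)^{-1/2}$ (Soloff et al., 2024). Convexity ensures that the average is at least as accurate as a single subsample fit. A factor of $\sqrt n$ still separates this guarantee from that of a fixed convex learner. Is that factor the price of competing with an arbitrary training procedure?

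We show that it is not. *Convex reselection* enlarges the menu to all pairs of a learner and a training subset, then fits a distribution over these pairs by one convex program. Validation losses give the program curvature in the predictions. A penalty on inclusion probabilities gives it curvature in the direction of each training observation. Some observations may be indispensable, but their total penalty is bounded by the range of the validation loss. This budget bounds the sum of all $n$ absolute deletion effects by $O(\log n/\varepsilon)$.

Four lower bounds delimit the result. Rules confined to the refitted model bank can remain at order $n^{-1/2}$ even for two stable learners. No transformation improves on order $1/(\varepsilon n)$. For a linear loss, the bagging rate is optimal. Finally, the absolute moment cannot be replaced by a root mean square without an assumption on the learners.

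## 2 THE DELETION EFFECT AND THE ROLE OF THE MODEL BANK

Let $D=(z_1,\dots,z_n)$ consist of independent observations $z_i=(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times[-1,1]$. A predictor is a function $f:\mathcal X\to[-1,1]$. The loss and risk are

$$\ell(t,y)=\Phi(t)-yt,\qquad R(f)=\mathbb E\,\ell(f(x),y). \tag{1}$$

Here $\Phi$ is twice continuously differentiable, with $0<\alpha\le\Phi''\le\Lambda$ and $|\Phi'|\le\Lambda$ on $[-1,1]$. Squared loss corresponds to $\Phi(t)=t^2/2$. Logistic loss with bounded logits has this form after rescaling. Throughout, $C$ denotes constants depending only on $\alpha$ and $\Lambda$.

A *learner* is a measurable, permutation-invariant map from finite samples to predictors. A randomized or order-dependent procedure can first be averaged over seeds and orders, which does not increase its expected risk. A learner is *$\beta$-stable* if deleting one observation from any sample changes every prediction by at most $\beta$. We write $D^{-G}$ for the sample without the indices in $G$. The subsample $D_\varepsilon$ retains each observation independently with probability $1-\varepsilon$.

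The attributed output is a *criterion* $\Psi(f)=\mathbb E\,\psi(f(x),z)$. We require $\psi$ to be twice continuously differentiable in its first argument, with

$$|\partial_t\psi(t,z)|\le u(z),\qquad |\partial_t^2\psi(t,z)|\le u(z),\qquad \|u\|^2=\mathbb E\,u(z)^2<\infty .$$

Only differences will matter, so we normalize $\psi(0,z)=0$. The criterion is *linear* if $\psi$ is linear in $t$. Examples of criteria include test loss, subgroup loss, and differences between subgroup mean predictions. The deletion effect for a learner $B$ is

$$\Delta_G=\Psi(B(D^{-G}))-\Psi(B(D)),\qquad \Delta_i=\Delta_{\{i\}}. \tag{2}$$

A natural first attempt is to replace the validation minimum by softmax weights, stacking, or another aggregate. Call a procedure a *bank rule* if it sees only the fitted predictors and an independent validation sample of a given size.

**Proposition 1 (Accurate bank rules amplify deletion effects).** *Consider squared loss and $0<\eta\le1/32$. Suppose a bank rule has expected risk at most $\min\{R(f_1),R(f_2)\}+\eta$ for every finite $\mathcal X$, every $P$, and all predictors $f_1,f_2$. Then there are a distribution, two $16\eta$-stable learners, and a linear criterion with $u\equiv1$ for which the combined procedure has $\mathbb E|\Delta_i|\ge\sqrt\eta/4$ at every training index $i$.*

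At the optimal aggregation rate $\eta\asymp1/n$, two learners with effects of order $1/n$ thus produce effects of order $n^{-1/2}$. Appendix E gives the construction. Avoiding this loss requires information beyond the bank.

## 3 A STABLE REPLACEMENT FOR RESELECTION

Fix $n\ge4$, $1/n\le\varepsilon\le1/2$, and arbitrary learners $A_1,\dots,A_K$. Algorithm 1 below defines a learner $\bar A$ that depends on neither $P$ nor the criterion. Its parameters $n$ and $\varepsilon$ stay fixed when observations are deleted.

**Theorem 2 (Accuracy and stability for arbitrary learners).** *The following statements hold for every $P$.*

*(a) The risk satisfies*

$$\mathbb E R(\bar A(D))\le \mathbb E\min_{h\le K}R(A_h(D_\varepsilon))+\frac{C\log K}{\varepsilon n}. \tag{3}$$

*(b) For every criterion and every fixed $G$ with $|G|\le n/2$,*

$$\mathbb E|\Delta_G|\le C\|u\|\,\frac{|G|\log n}{\varepsilon n}. \tag{4}$$

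*(c) If all $A_h$ are $\beta$-stable and the criterion is linear, then also*

$$(\mathbb E\Delta_i^2)^{1/2}\le C\|u\|\log n\left(\frac1{\varepsilon n}+\sqrt{\frac{\beta}{\varepsilon n}}\right).$$

For $K=1$, the remainder in (3) is zero. The single learner may be a complete pipeline with nonconvex training, early stopping, and cross-validation. For $K>1$, the procedure performs the tuning itself. Neither use needs a selection margin or a bound on model complexity.

Part (b) comes from a statement without distributional assumptions. For a sample of size $N$, define the change in the leave-one-out criterion on the retained observations by

$$\widehat\Delta_i=\frac1{N-1}\sum_{j\ne i}\Big[\psi\big(\bar A(D^{-i,-j})(x_j),z_j\big)-\psi\big(\bar A(D^{-j})(x_j),z_j\big)\Big].$$

**Theorem 3 (Total deletion effect on every dataset).** *For every sample of size $3\le N\le n$,*

$$\sum_{i=1}^N|\widehat\Delta_i|\le \frac{C\log n}{\varepsilon}\Big(\frac1N\sum_{j=1}^N u(z_j)^2\Big)^{1/2}. \tag{5}$$

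When $u\le1$, at most $C\log n/(\varepsilon t)$ observations can therefore have an effect above $t$. Appendices B–D prove both theorems.

### 3.1 A CONVEX PROGRAM OVER LEARNERS AND SUBSAMPLES

Fix the constants and variance penalty

$$\gamma=\frac{\alpha}{\alpha+4\Lambda},\qquad \tau=\frac6\alpha\Big(3\Lambda+2+\frac1\gamma\Big)^2,\qquad g(v)=\frac{\alpha}{12}(v+v^2).$$

A *configuration* has two disjoint index sets. Each training index $i\in I$ has a logit $a_i$ and a probability $p_i=(1+e^{-a_i})^{-1}$. Each validation index $j\in V$ has a weight $w_j=s_j^2$, where $s_j\in[0,1]$, and a working label with $|\tilde y_j|\le1/\gamma$. Put $W=\sum_{j\in V}w_j$.

The enlarged menu consists of the pairs $\xi=(h,S)$ with $h\le K$ and $S\subseteq I$. Let $f_\xi$ be the fit of $A_h$ on the observations in $S$. Under the prior $\pi$, the index $h$ is uniform and, independently, each $i$ belongs to $S$ with probability $p_i$. For a distribution $\mu$ on the enlarged menu, write

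$$F_\mu(x)=\mathbb E_\mu f_\xi(x),\qquad v_\mu(x)=\operatorname{Var}_\mu f_\xi(x),\qquad r_i(\mu)=\frac{\mu(i\in S)}{p_i}.$$

The *fit* of the configuration is $F=F_{\hat\mu}$, where $\hat\mu$ minimizes

$$J(\mu)=\sum_{j\in V}w_j\Big[\ell(F_\mu(x_j),\tilde y_j)+g(v_\mu(x_j))\Big]+\tau\,\mathrm{KL}(\mu\|\pi)+\sum_{i\in I}(r_i(\mu)-1)^2. \tag{6}$$

The loss, linear variance penalty, and relative entropy are those of $Q$-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014). The squared variance and the last sum are added to control deletions. The last sum costs nothing for any distribution that leaves the law of $S$ unchanged.

**Lemma 4 (Sensitivity and its budget).** *The minimizer is unique and continuously differentiable in the coordinates $(a_i)_{i\in I}$ and $(s_j)_{j\in V}$. Write $\partial_k$ for the derivative in the coordinate of index $k$. Set $\kappa_i=1+|r_i(\hat\mu)-1|$ for $i\in I$ and $\kappa_j=1$ for $j\in V$. For all real $(c_k)$,*

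$$\sum_{j\in V}w_j\Big(\sum_kc_k\,\partial_kF(x_j)\Big)^2\le C\sum_kc_k^2\kappa_k^2. \tag{7}$$

*Moreover,*

$$\sum_{i\in I}(r_i(\hat\mu)-1)^2\le CW. \tag{8}$$

*If all learners are $\beta$-stable, each term in (8) is at most $C\beta W$.*

An individual $\kappa_i$ may be large. When the $c_k$ are signs, however, (7) involves only $\sum_k\kappa_k^2$, which (8) controls. This is why absolute effects can be bounded for arbitrary learners. The proof is in Appendix A.

### 3.2 RANDOM ROLES AND EXACT DELETION

To pass from derivatives to deletions, we assign random roles that are joined to absence by continuous paths. Put $L=3\log n$.

| Role | Probability | Contribution to the configuration |
|---|---|---|
| Core | $(1-9\varepsilon/8)(1+n^{-3})$ | $i\in I$, with $a_i=L$ |
| Flexible | $\varepsilon/4$ | $i\in I$, with $a_i$ uniform on $[-L,L]$ |
| Validation | $\varepsilon/4$ | $i\in V$, with $s_i$ uniform on $[0,1]$ and $\tilde y_i=b_iy_i/\gamma$ |
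| Absent | the remainder | none |

The coins $b_i$ are independent Bernoulli$(\gamma)$ variables. A validation observation with $b_i=0$ is *masked*. Since $n^{-3}\le\varepsilon/16$, absence has probability at least $\varepsilon/2$. After averaging over roles, the prior includes each observation independently with probability exactly $1-\varepsilon$.

**Algorithm 1** Convex reselection

*Input:* a sample $D$ and a query input $x$.

1. Give the observations of $D$ independent roles.
2. Add $x$ as a masked validation input, drawing its coordinate $s$ from the density $3s^2$ on $[0,1]$.
3. Minimize (6) and evaluate the fit at $x$.
4. Return $\bar A(D)(x)$, the expectation of this value over steps 1 and 2.

The query is treated like the masked observations. Bounds at validation inputs therefore transfer to new inputs, without knowledge of the input distribution.

## 4 STATISTICAL LIMITS OF STABILIZATION

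Say that $B$ *matches $A$ with slack $\delta$* if $\mathbb ER(B(D))\le\mathbb ER(A(D_\varepsilon))+\delta$ for every $P$. The learner $B$ may depend on $A$ in any way.

**Theorem 5 (The rate, the curvature, and the moment).** *There is an absolute constant $c>0$ with the following property. In each case below there are an input space and a learner $A$ such that every matching learner $B$ satisfies the stated bound for some $P$ and some linear criterion with $u\equiv1$.*

*(a) For squared loss, $4/\sqrt n\le\varepsilon\le1/8$, and slack $1/50$, we have $\mathbb E|\Delta_i|\ge c/(\varepsilon n)$.*

*(b) For the linear loss $\Phi=0$, $n\ge64$, and slack $n^{-1/2}$, we have $\mathbb E|\Delta_i|\ge c/\sqrt n$.*

*(c) For squared loss and slack $1/50$, we have $(\mathbb E\Delta_i^2)^{1/2}\ge c/\sqrt n$.*

Part (a) matches (4) in both $n$ and $\varepsilon$, apart from $\log n$. Part (b) shows that curvature cannot be dropped. It also shows that bagging cannot satisfy (4), because bagging does not depend on the loss and matches $A$ exactly under linear loss. Part (c) explains the additional assumption in Theorem 2(c): one rare observation can be essential to accuracy. The proofs are in Appendix E.

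## 5 RELATED WORK AND SCOPE

Soloff et al. (2024) prove the closest earlier guarantee for arbitrary learners. They bound the root-mean-square deletion effect of bagging on every dataset and show that their bound is sharp for bagging. Barber & Samworth (2026) extend the analysis of ensembles to other perturbations. Lemma 8 restates the bagging bound together with its second-order analogue. Theorem 2 improves the rate for smooth test criteria from $n^{-1/2}$ to $n^{-1}\log n$, in absolute mean, while retaining the risk guarantee of bagging. Dagan & Feldman (2020) and Chakraborty et al. (2026) study stability and accuracy for specified classes or estimation problems. The benchmark here is an arbitrary learner on each distribution separately.

Several ingredients are established. The accuracy proof follows the analysis of $Q$-aggregation and the PAC-Bayesian method (Catoni, 2004). Høgsgaard et al. (2026) give a recent optimality result for exponential weights, another bank rule. Adding the query with label zero comes from Vovk (2001) and Azoury & Warmuth (2001). Validation-based reweighting of training data appears in Ren et al. (2018). The covariance argument in Appendix D belongs to the second-moment stability analysis of Devroye & Wagner (1979) and Feldman & Vondrák (2018). The contribution here is the penalized program over subsamples, its sensitivity budget, and the resulting deletion bounds.

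Anonymous (2027) certifies the effect of a specified deletion for the usual selection rule. We change the rule and bound the effects it can produce. The improved rate concerns criteria averaged over test observations. For a subgroup of probability $\rho$, the bound grows by $\rho^{-1/2}$. At a single input we prove only the bagging rate. The group bound (4) does not cover groups chosen after inspecting the data.

The program has $K2^{|I|}$ variables, and we report no implementation. It remains open whether polynomially many calls to the learners suffice, and whether the factor $\log n$ can be removed.

## A CURVATURE AND SENSITIVITY OF THE PROGRAM

Write $\|f\|_w^2=\sum_{j\in V}w_jf(x_j)^2$. A subscript $j$ on a function denotes evaluation at $x_j$. The bracket in (6) is bounded by $C$ and is $C$-Lipschitz in $(F_j,v_j)\in[-1,1]\times[0,1]$.

### A.1 PROOF OF LEMMA 4

Let $\dot\mu$ be a signed measure of total mass zero. Denote the derivatives in this direction, at a fixed configuration, by $\dot F_j$, $\dot v_j$, and $\dot r_i=\dot\mu(i\in S)/p_i$. The second derivative of $v_j$ is $-2\dot F_j^2$. Hence the bracket in (6) has second derivative

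$$(\Phi''(F_j)-2g'(v_j))\dot F_j^2+g''(v_j)\dot v_j^2 .$$

Since $g'\le\alpha/4$ on $[0,1]$ and $g''=\alpha/6$,

$$\nabla^2J[\dot\mu,\dot\mu]\ge\sum_{j\in V}w_j\Big(\frac\alpha2\dot F_j^2+\frac\alpha6\dot v_j^2\Big)+2\sum_{i\in I}\dot r_i^2+\tau\sum_\xi\frac{\dot\mu(\xi)^2}{\mu(\xi)}. \tag{9}$$

Thus $J$ is strictly convex. Its minimizer has full support, because relative entropy has infinite inward slope at the boundary while the other terms have bounded derivatives. The implicit function theorem gives continuous differentiability. Integrating (9) along a segment also gives

$$J(\mu)\ge J(\hat\mu)+\frac\alpha4\|F_\mu-F\|_w^2\qquad\text{for every }\mu. \tag{10}$$

Now take $\dot\mu=\sum_kc_k\partial_k\hat\mu$. Differentiate the stationarity condition and pair it with $\dot\mu$ to obtain

$$\nabla^2J[\dot\mu,\dot\mu]=-\sum_kc_k\,(\partial_k\nabla J)[\dot\mu], \tag{11}$$

where the derivatives on the right hold $\mu$ fixed. For $j\in V$,

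$$(\partial_j\nabla J)[\dot\mu]=2s_j\big[(\Phi'(F_j)-\tilde y_j)\dot F_j+g'(v_j)\dot v_j\big].$$

Next, $\log\pi(h,S)$ equals $\sum_{i\in S}a_i$ plus a term independent of $(h,S)$. The part of $\nabla J[\dot\mu]$ that depends on $a_i$ is therefore

$$\Big(-\tau a_i+\frac{2\mu(i\in S)}{p_i^2}-\frac2{p_i}\Big)\dot\mu(i\in S).$$

Using $\partial_ip_i=p_i(1-p_i)$ gives

$$(\partial_i\nabla J)[\dot\mu]=-\big[\tau p_i+2(1-p_i)(2r_i-1)\big]\dot r_i ,$$

whose absolute value is at most $C\kappa_i|\dot r_i|$.

Put $E^2=\sum_jw_j(\dot F_j^2+\dot v_j^2)+\sum_i\dot r_i^2$. Equations (9) and (11), with Cauchy–Schwarz, yield $E^2\le CE(\sum_kc_k^2\kappa_k^2)^{1/2}$. This proves (7).

The prior has zero relative entropy and $r_i(\pi)=1$. Thus $J(\hat\mu)\le J(\pi)$ proves (8).

For the last claim, obtain $\mu'$ from $\hat\mu$ by resampling the membership of $i$ from its prior. This operation preserves $\pi$, so it does not increase relative entropy. It sets $r_i$ to one and leaves the other ratios unchanged. For $\beta$-stable learners, it changes each $F_j$ and $v_j$ by at most $4\beta$. The inequality $J(\hat\mu)\le J(\mu')$ then gives $(r_i(\hat\mu)-1)^2\le C\beta W$. □

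### A.2 THE LOWEST LOGIT APPROXIMATES ABSENCE

**Lemma 6 (Endpoint error).** *Consider a configuration with at most $n$ indices and $a_i=-L$. Let $F$ be its fit, and let $F^-$ be the fit with $i$ absent. Then $\|F-F^-\|_w\le Cn^{-3/4}$.*

*Proof.* Let $J^-$ and $\mu^-$ be the objective and minimizer without $i$. Put $q=\hat\mu(i\in S)$. We have $p_i\le n^{-3}$, and (8) gives $q\le Cn^{-5/2}$.

Let $\mu'$ be the image of $\hat\mu$ under $S\mapsto S\setminus\{i\}$. This map sends $\pi$ to the prior without $i$, so it does not increase relative entropy. It preserves the other ratios and changes $F_j,v_j$ by at most $Cq$. Hence $J^-(\mu')\le J(\hat\mu)+CWq$.

Conversely, add $i$ to a draw from $\mu^-$ independently with probability $p_i$. Relative entropy is unchanged and the new ratio equals one. Hence $J(\hat\mu)\le J^-(\mu^-)+CWp_i$.

Applying (10) to $J^-$ gives $\|F_{\mu'}-F^-\|_w^2\le CW(p_i+q)\le Cn^{-3/2}$. Finally, $\|F-F_{\mu'}\|_w^2\le4Wq^2$. □

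## B THE RISK BOUND

Give independent roles to the observations of any fixed sample $D$, and let $F$ be the resulting fit, with no query added. Let $U$ be the set of masked indices. The density in step 2 of Algorithm 1 gives

$$\mathbb E_{\rm roles}\big[\mathbf 1_{j\in U}\,w_jF(x_j)\big]=c_0\,\bar A(D^{-j})(x_j),\qquad c_0=\mathbb E[\mathbf 1_{j\in U}w_j]=\frac{\varepsilon(1-\gamma)}{12}. \tag{12}$$

*Proof of Theorem 2(a).* Use $n+1$ independent observations. Condition on the data and on all role variables except the coins $b_j$.

Let $\mu^*$ draw $S$ from its prior and choose the first $h$ that minimizes $R(f_{(h,S)})$. Then $\mathrm{KL}(\mu^*\|\pi)=\log K$ and $r_i(\mu^*)=1$. Its mean $F^*$ and variance $v^*$ do not depend on the coins. Put $d_j=F_j-F_j^*$ and $v_j=v_{\hat\mu}(x_j)$. By (10),

$$\sum_jw_j[\ell(F_j,\tilde y_j)-\ell(F_j^*,\tilde y_j)]\le\sum_jw_j\Big[g(v_j^*)-g(v_j)-\frac\alpha4d_j^2\Big]+\tau\log K-\tau\,\mathrm{KL}(\hat\mu\|\pi). \tag{13}$$

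We next pass to the true labels of the masked observations. Define

$$m_j=\frac{1-b_j}{1-\gamma},\qquad \zeta_j=m_j(\Phi'(F_j^*)-y_j)-(\Phi'(F_j^*)-\tilde y_j).$$

The $\zeta_j$ are independent, centered, and bounded in absolute value by $3\Lambda+2+1/\gamma$. The remainder $B_j=\Phi(F_j)-\Phi(F_j^*)-\Phi'(F_j^*)d_j$ lies in $[0,\Lambda d_j^2/2]$, and

$$m_j[\ell(F_j,y_j)-\ell(F_j^*,y_j)]=\ell(F_j,\tilde y_j)-\ell(F_j^*,\tilde y_j)+(m_j-1)B_j+\zeta_jd_j .$$

The choice of $\gamma$ gives $(m_j-1)B_j\le\alpha d_j^2/8$. Also $g(v_j)\ge\alpha v_j/12$ and $d_j^2+v_j=\mathbb E_{\hat\mu}(f_\xi(x_j)-F_j^*)^2$. Thus (13) implies

$$\sum_jw_jm_j[\ell(F_j,y_j)-\ell(F_j^*,y_j)]\le\sum_jw_jg(v_j^*)+\tau\log K+\big\{\mathbb E_{\hat\mu}Y_\xi-\tau\,\mathrm{KL}(\hat\mu\|\pi)\big\},$$

where

$$Y_\xi=\sum_jw_j\Big[\zeta_j(f_\xi(x_j)-F_j^*)-\frac\alpha{12}(f_\xi(x_j)-F_j^*)^2\Big].$$

The variational formula for relative entropy bounds the braces by $\tau\log\mathbb E_\pi e^{Y_\xi/\tau}$. For each $\xi$, Hoeffding's lemma, $w_j\le1$, and the choice of $\tau$ give $\mathbb E_be^{Y_\xi/\tau}\le1$. By Jensen's inequality, the braces have nonpositive expectation.

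Strong convexity gives $\ell(F_j^*,y_j)+g(v_j^*)\le\mathbb E_{\mu^*}\ell(f_\xi(x_j),y_j)$. Since $\mathbb Em_j=1$, we conclude that

$$\mathbb E\sum_{j\in V}w_jm_j\ell(F_j,y_j)\le\mathbb E\sum_{j\in V}w_j\,\mathbb E_{\mu^*}\ell(f_\xi(x_j),y_j)+\tau\log K. \tag{14}$$

By (12) and convexity of the loss, the left side is at least $(n+1)(\varepsilon/12)\,\mathbb ER(\bar A(D))$, with $D$ of size $n$. Given $j\in V$, a draw from $\mu^*$ is independent of $z_j$, and its training subset has the law of $D_\varepsilon$. The expectation on the right therefore equals $(n+1)(\varepsilon/12)\,\mathbb E\min_hR(A_h(D_\varepsilon))$. Division proves (3). □

## C DELETION EFFECTS ON A FIXED DATASET

Fix a sample of size $3\le N\le n$. Define $M_{ii}=0$ and

$$M_{ij}=\bar A(D^{-i,-j})(x_j)-\bar A(D^{-j})(x_j)\qquad(i\ne j).$$

### C.1 INTEGRATING THE SENSITIVITY BOUND

**Lemma 7 (Norms of the attribution matrix).** *For every $\nu\in\mathbb R^N$,*

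$$\|M\nu\|_1\le \frac{CL}{\varepsilon}\sqrt N\,\|\nu\|_2 .$$

*If all learners are $\beta$-stable, then also $\|M\nu\|_2\le (CL/\varepsilon)\sqrt{1+\beta\varepsilon n}\,\|\nu\|_2$.*

*Proof.* All expectations are over roles. Let $T$ be the set of flexible or validation indices, and put

$$H_i=\sum_{j\in U\setminus\{i\}}w_j\nu_jF(x_j),\qquad Q^2=\sum_{j\in U}w_j\nu_j^2 .$$

Then $\mathbb E|T|=\varepsilon N/2$, $W\le|T|$, and $\mathbb EQ^2=c_0\|\nu\|_2^2$. By (12),

$$c_0(M\nu)_i=\mathbb E[H_i\mid i\text{ absent}]-\mathbb EH_i .$$

Fix all roles except that of $i$. If $i$ is a validation index, setting $s_i=0$ gives the same fit as absence. So $H_i$ differs from its absent value by at most $\int_0^1|\partial_iH_i|\,ds_i$. If $i$ is core or flexible, the difference is at most $\int_{-L}^L|\partial_iH_i|\,da_i$ plus the endpoint error controlled by Lemma 6. The flexible role has density $\varepsilon/(8L)$ on $[-L,L]$. Averaging gives

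$$c_0|(M\nu)_i|\le Cn^{-3/4}\sqrt{c_0}\,\|\nu\|_2+\frac{8L}{\varepsilon}\,\mathbb E\big[\mathbf 1_{i\in T}|\partial_iH_i|\big]. \tag{15}$$

Within one configuration,

$$\partial_iH_i=\sum_{j\in U}w_j\nu_j\,\partial_iF(x_j)-\mathbf 1_{i\in U}\,w_i\nu_i\,\partial_iF(x_i). \tag{16}$$

Let $c_i$ be the sign of the first sum for $i\in T$, and zero otherwise. Cauchy–Schwarz, (7), and (8) give

$$\sum_{i\in T}\Big|\sum_{j\in U}w_j\nu_j\,\partial_iF(x_j)\Big|\le Q\,\Big\|\sum_ic_i\partial_iF\Big\|_w\le CQ\Big(\sum_{i\in T}\kappa_i^2\Big)^{1/2}\le CQ\sqrt{|T|}.$$

For $i\in U$, (7) with a single nonzero coefficient gives $\sqrt{w_i}\,|\partial_iF(x_i)|\le C$. The last terms in (16) therefore also sum in absolute value to at most $CQ\sqrt{|T|}$.

Finally, $\mathbb E[Q\sqrt{|T|}]\le C\varepsilon\sqrt N\|\nu\|_2$. Sum (15) over $i$ and divide by $c_0\asymp\varepsilon$. Since $Nn^{-3/4}\le\sqrt N$, the first bound follows.

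For stable learners, $\max_i\kappa_i^2\le C(1+\beta W)$. Duality in (7), together with the same estimate for the last term in (16), gives

$$\sum_{i\in T}(\partial_iH_i)^2\le C(1+\beta W)Q^2 .$$

Independence of the roles and $\varepsilon n\ge1$ give $\mathbb E[(1+\beta W)Q^2]\le c_0(1+2\beta\varepsilon n)\|\nu\|_2^2$. Square (15), use

$$\big(\mathbb E[\mathbf 1_{i\in T}|\partial_iH_i|]\big)^2\le\frac\varepsilon2\,\mathbb E[\mathbf 1_{i\in T}(\partial_iH_i)^2],$$

and sum over $i$. This yields $c_0^2\|M\nu\|_2^2\le CL^2(1+\beta\varepsilon n)\|\nu\|_2^2$, which is the second bound. □

### C.2 FIRST AND SECOND DIFFERENCES AT ONE INPUT

For a function $H$ of a sample, write $\nabla_iH(D)=H(D^{-i})-H(D)$. Put $\varphi(D,z)=\psi(\bar A(D)(x),z)$.

**Lemma 8 (Bagging bounds; see Soloff et al. (2024) for first differences).** *For every sample $D$ and every $z=(x,y)$,*

$$\sum_i(\nabla_i\bar A(D)(x))^2\le\frac2\varepsilon,\qquad \sum_i(\nabla_i\varphi(D,z))^2\le\frac{2u(z)^2}\varepsilon,\qquad \sum_{i\ne k}(\nabla_i\nabla_k\varphi(D,z))^2\le\frac{Cu(z)^2}{\varepsilon^2}.$$

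*Proof.* Let $\eta\ge\varepsilon/2$ be the probability of absence. Average the value in step 3 of Algorithm 1 conditionally on the absence indicators, and call the result $Y\in[-1,1]$. Expand $Y$ in the orthonormal products of the variables

$$(\mathbf 1_{i\text{ absent}}-\eta)/\sqrt{\eta(1-\eta)}.$$

Deleting an observation is the same as conditioning on its absence. With $\varrho=(1-\eta)/\eta\le2/\varepsilon$, the first and second differences of $\bar A(D)(x)$ are therefore $\delta_i=\sqrt\varrho\,\widehat Y_{\{i\}}$ and $\delta_{ik}=\varrho\,\widehat Y_{\{i,k\}}$. Parseval's identity gives $\sum_i\delta_i^2\le\varrho$ and $\sum_{i<k}\delta_{ik}^2\le\varrho^2$. The first two claims follow.

The bilinear interpolant $\bar A(D)(x)+s\delta_i+t\delta_k+st\delta_{ik}$ stays in $[-1,1]$ for $s,t\in[0,1]$. Integrating the mixed derivative of $\psi$ over this square gives

$$|\nabla_i\nabla_k\varphi(D,z)|\le u(z)\big(|\delta_i||\delta_k|+C|\delta_{ik}|\big).$$

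Square and sum. □

### C.3 PROOF OF THEOREM 3

Set $\nu_j=\partial_t\psi(\bar A(D^{-j})(x_j),z_j)$. This vector does not depend on $i$, and $|\nu_j|\le u(z_j)$. Taylor's theorem gives

$$(N-1)\sum_i|\widehat\Delta_i|\le\|M\nu\|_1+\frac12\sum_ju(z_j)\sum_iM_{ij}^2 .$$

Lemma 7 bounds the first term. Lemma 8, applied to $D^{-j}$, gives $\sum_iM_{ij}^2\le2/\varepsilon$. Cauchy–Schwarz now proves (5). □

## D FROM LEAVE-ONE-OUT CRITERIA TO POPULATION CRITERIA

**Lemma 9 (Transfer).** *For an independent sample of size $N\ge3$ from $P$,*

$$\mathbb E(\widehat\Delta_i-\Delta_i)^2\le\frac{C\|u\|^2}{\varepsilon^2N^2}.$$

*Proof.* Write $\Delta_i(D)=\mathbb E_z\nabla_i\varphi(D,z)$ to display the sample. For $j\ne i$, put $X_j=\nabla_i\varphi(D^{-j},z_j)-\Delta_i(D^{-j})$. Then

$$\widehat\Delta_i-\Delta_i(D)=\frac1{N-1}\sum_{j\ne i}X_j+\frac1{N-1}\sum_{j\ne i}\mathbb E_z\nabla_j\nabla_i\varphi(D,z). \tag{17}$$

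By Lemma 8, exchangeability, and Jensen's inequality, every term in the second sum has second moment at most $C\|u\|^2/(\varepsilon N)^2$. Similarly, $\mathbb EX_j^2\le C\|u\|^2/(\varepsilon N)$.

For distinct $i,j,k$, let $X_j^{(k)}$ be $X_j$ computed after deleting $z_k$. Both $X_j$ and $X_j^{(k)}$ integrate to zero over $z_j$, and $X_j^{(k)}$ does not depend on $z_k$. Consequently

$$\mathbb EX_jX_k=\mathbb E\big[(X_j-X_j^{(k)})(X_k-X_k^{(j)})\big].$$

The first factor is $-\nabla_k\nabla_i\varphi(D^{-j},z_j)$ centered over $z_j$, and the second has the same form. Cauchy–Schwarz and Lemma 8 give $|\mathbb EX_jX_k|\le C\|u\|^2/(\varepsilon N)^2$. Expanding the square of the first average in (17) completes the proof. □

*Proof of Theorem 2(b).* At sample size $3\le N\le n$, Theorem 3 and exchangeability give $\mathbb E|\widehat\Delta_i|\le C\|u\|\log n/(\varepsilon N)$. Lemma 9 gives the same bound for $\mathbb E|\Delta_i|$. Delete the indices in $G$ one at a time. Each deletion starts from an independent sample of size greater than $n/2$, so the triangle inequality proves (4). □

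*Proof of Theorem 2(c).* For a linear criterion, $\widehat\Delta_i=(M\nu)_i/(n-1)$ with $|\nu_j|\le u(z_j)$. Exchangeability and the second part of Lemma 7 give

$$\mathbb E\widehat\Delta_i^2=\frac{\mathbb E\|M\nu\|_2^2}{n(n-1)^2}\le\frac{CL^2(1+\beta\varepsilon n)\|u\|^2}{\varepsilon^2n^2}.$$

Apply Lemma 9. □

## E LOWER BOUNDS

### E.1 PROOF OF PROPOSITION 1

Let $m$ be the validation size. Take $x$ uniform on a set of large even size $N$, and write $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Draw independent uniform angles $\phi(x)$ and set $y=\cos\phi(x)$.

Put $\delta=\sqrt{8\eta}\le1/2$ and $\vartheta=\arcsin\delta$. For $e\in\{-1,1\}$, define $k_e=\sin(\phi+e\vartheta)$. Let $F_e$ be the rule's output on the bank $(\delta k_e,-\delta k_e)$.

Averaged over the angles, the candidate $e\delta k_e$ has risk $\delta^2/4-\delta^2/2=-\delta^2/4$. Since $R(f)\ge-\langle f,\cos\phi\rangle$, the assumed guarantee implies

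$$\mathbb E\langle F_e,\cos\phi\rangle\ge\delta^2/8 .$$

Condition on $k_e$ and the validation sample. At every unsampled input, $\cos(\phi+e\vartheta)$ has conditional mean zero. The angle-addition formulas give

$$\mathbb E\langle F_e,\cos\phi\rangle=e\delta\,\mathbb E\langle F_e,k_e\rangle+O(m/N),\qquad \mathbb E\langle F_e,\sin\phi\rangle=\cos\vartheta\;\mathbb E\langle F_e,k_e\rangle+O(m/N).$$

For large $N$, it follows that $e\,\mathbb E\langle F_e,\sin\phi\rangle\ge\delta/10$. We may therefore fix angles for which $\mathbb E\langle F_1-F_{-1},\sin\phi\rangle\ge\delta/5$, with expectation now over validation data alone.

For a training sample, let $e$ be $-1$ raised to the number of its inputs in a fixed half of $\mathcal X$. Let the two learners return $\delta k_e$ and $-\delta k_e$. A deletion changes their predictions by at most $2\delta^2=16\eta$. It flips $e$ with probability $1/2$, independently of validation. For $\psi(t,z)=t\sin\phi(x)$, this gives $\mathbb E|\Delta_i|\ge\delta/10\ge\sqrt\eta/4$. □

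### E.2 PROOF OF THEOREM 5

Let $Q_0,Q_1$ be mutually singular distributions and put $P_\rho=(1-\rho)Q_0+\rho Q_1$. For $\rho\in[1/4,3/4]$, the score of one observation is centered and bounded by $4$. For a bounded symmetric statistic $H$, we may subtract $H(D^{-i})$ from the $i$th term of the score identity. This gives

$$\Big|\frac d{d\rho}\mathbb E_\rho H(D)\Big|\le4n\,\mathbb E_\rho|\nabla_iH(D)|. \tag{18}$$

*(a)* Let $d=\lfloor n/2\rfloor$ and $\mathcal X=\mathbb F_2^d\cup\{\perp\}$. For a parity function $\chi:\mathbb F_2^d\to\{-1,1\}$, let $Q_1$ generate a uniform input with label $\chi(x)$. Let $Q_0$ be the point mass at $(\perp,0)$. The learner $A$ returns the consistent parity when it is unique, and zero otherwise. It always predicts zero at $\perp$.

Put $H(D)=2^{-d}\sum_xB(D)(x)\chi(x)$. Let $h(\rho)$ be its expectation over $D$ and a uniform parity $\chi$.

At $\rho_+=1/2+2\varepsilon$, we have $\rho_+(1-\varepsilon)\ge1/2+\varepsilon$. Except with probability $e^{-\varepsilon^2n/2}$, the subsample contains at least $n/2+\varepsilon n/2$ parity examples. These fail to span with probability at most $2^{-\varepsilon n/2}$. Thus $A$ fails with probability below $0.01$. Matching with slack $1/50$ bounds the expected squared error of $B$ on uniform inputs by $0.01+0.08$. Hence $h(\rho_+)\ge0.7$.

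At $\rho_-=1/2-2\varepsilon$, the full sample contains at most $n/2-\varepsilon n$ parity examples, except with probability $e^{-2\varepsilon^2n}$. Their span contains at most a $2^{1-\varepsilon n}$ fraction of the inputs. Outside that span, $\chi(x)$ is conditionally a fair sign. Hence $h(\rho_-)\le0.1$.

The mean value theorem and (18) give a parity and a value $\rho\in[\rho_-,\rho_+]$ with $\mathbb E|\nabla_iH|\ge0.6/(16\varepsilon n)$. The criterion $\psi(t,z)=yt$ equals $\rho H$, and $\rho\ge1/4$.

*(b)* Take one input and labels in $\{-1,1\}$ with mean $\theta$. Let $A$ return the sign of the label sum. Under linear loss, $R(f)=-\theta f$. At $\theta=4/\sqrt n$, Hoeffding's inequality gives $\mathbb EA(D_\varepsilon)\ge1-2e^{-2}$. Matching implies $\mathbb EB(D)\ge1-2e^{-2}-1/4>0.4$. By the same argument, $\mathbb EB(D)<-0.4$ at $\theta=-4/\sqrt n$. Apply (18) with $\rho=(1+\theta)/2$ and $\psi(t,z)=t$.

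*(c)* Put $N=16n$ and $\mathcal X=\{1,\dots,N\}\cup\{-1,1\}^N$. Fix a target $f\in\{-1,1\}^N$. With probability $1/n$, the observation is $(f,0)$ and reveals the target. Otherwise it is $(x,f(x))$ with $x$ uniform on $\{1,\dots,N\}$. The learner $A$ returns the revealed target if the sample reveals exactly one distinct target, and zero otherwise. It predicts zero on $\{-1,1\}^N$.

For $n\ge4$ and $\varepsilon\le1/2$,

$$\mathbb ER(A(D_\varepsilon))\le-\tfrac38(1-e^{-1/2}).$$

Let $\psi(t,z)=yt$ and $H(D)=\Psi(B(D))$. Since $H\ge-R(B(D))$, matching gives $\mathbb EH\ge1/8$ for every target.

Let $\mathcal E$ be the event that no observation reveals the target. It has probability at least $1/4$. Given $\mathcal E$, the values of a uniform random target at unsampled inputs are fair signs. Some target therefore satisfies $\mathbb E[H\mid\mathcal E]\le n/N=1/16$. For that target,

$$\operatorname{Var}H\ge\Pr(\mathcal E)\big(\mathbb EH-\mathbb E[H\mid\mathcal E]\big)^2\ge2^{-10}.$$

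The Efron–Stein inequality gives $\operatorname{Var}H\le n\,\mathbb E\Delta_i^2$, which proves the claim. □
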